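\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\hN}{\widehat N}

\begin{document}

\title{Sharp stability conditions for spatial random multiple access with multiple departure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random multiple access on a sphere, where a successful transmission removes all messages within a fixed distance $r>0$ of the transmitted one. The numbers of arrivals per slot are i.i.d.\ copies of a random variable $\xi\not\equiv0$. A centralised protocol whose success probability is bounded away from zero is shown to be geometrically ergodic, at a rate that depends neither on the initial state nor on the law of $\xi$. Each multiplicative protocol with ternary feedback is stable if and only if $\EE\log(1+\xi)<\infty$ and $\xi\not\equiv1$. The doubly randomised class of Foss, Turlikov and Grankin contains a stable protocol if and only if $\EE\,\xi/\log(e+\xi)<\infty$. We construct protocols that need only a logarithmic moment with binary feedback, and only an iterated logarithmic moment with ternary feedback. These two conditions are necessary for every protocol with the given feedback when the dyadic probabilities of $\xi$ are eventually non-increasing. Finally, for the centralised protocol $p_n=1/N_n$ with Poisson input, we prove that the mean delay has a finite limit as the input rate grows.
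\end{abstract}

\section{Introduction}

Sensors placed close to each other tend to register the same events, so that one delivered report makes the reports of its neighbours redundant. Foss, Turlikov and Grankin \cite{FTG} modelled this by a slotted ALOHA system in which messages have locations and a success clears a whole neighbourhood. Without this feature one obtains the classical channel of \cite{Tsy,Cap}. There, adaptive protocols with a common transmission probability can serve any input rate below $e^{-1}$, both with ternary feedback \cite{Haj,Mih} and with ``success--nonsuccess'' feedback \cite{FHT,Che}.

Multiple departure removes the bound on the input rate. It is proved in \cite{FTG} that centralised protocols are stable if slots without arrivals have positive probability, and it is remarked, without proof, that this assumption can be dropped. For two decentralised classes, that paper states, also without proof, that \emph{some} protocol is stable if the input has a logarithmic moment. Its authors expect stronger results for these classes, and conjecture that the mean delay has a finite limit as the input rate grows. Delay estimation under multiple departure was later taken up in \cite{BGT}.

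We determine how heavy the input may be. In the centralised case we obtain a convergence rate that is the same for all input laws (Theorem~\ref{T1}). In the ternary class we find the exact stability condition of \emph{every} protocol (Theorem~\ref{T2}). In the binary class we find the exact condition for a stable protocol to exist (Theorem~\ref{T3}). It is stronger than a logarithmic moment, so the corresponding statement of \cite{FTG} needs correction. Outside these classes, a logarithmic moment is enough with binary feedback and an iterated logarithmic moment is enough with ternary feedback. For inputs satisfying a monotonicity assumption, no protocol does better (Theorem~\ref{T4}). The uniform rate also gives the conjectured limit of the mean delay (Theorem~\ref{T5}).

Several tools are borrowed. The partition of the sphere into small cells and the suggestion of a logarithmic test function come from \cite{FTG}. Following the drift of the logarithm of the channel load goes back to \cite{Haj}, and Foster's criterion at random times is described in \cite{FK}. Our new protocols are built from two procedures for resolving a single conflict of unknown size: the decreasing scan of \cite{BGI} and the bisection of \cite{Wil} (see also \cite{NO}). Counting the dyadic ranges that a protocol can test is the idea behind the lower bounds in \cite{Wil,GNVW}. Those bounds concern a fixed set of users, whereas here the backlog keeps growing during the search, by amounts that may have infinite mean.

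\section{The Model and the Protocols}

We use the model of \cite{FTG}. Messages are points of a sphere of area $1$ and radius $R=1/\sqrt{4\pi}$. Fix $r\in(0,2R]$. The points within Euclidean distance $r$ of a given point form a cap of area $S_r=\pi r^2$.

Let $X_n$ be the finite configuration at the start of slot $n=0,1,\ldots$, and let $N_n=|X_n|$. In slot $n$ these messages are transmitted independently, each with probability $p_n$. The slot is \emph{empty}, a \emph{success} or a \emph{collision} according as the number $B_n$ of transmissions is $0$, $1$ or larger. Put $J_n=\ind\{B_n=1\}$. A success removes the transmitted message and all messages of $X_n$ within distance $r$ of it. After that, a batch $Y_n$ of $\xi_n$ independent uniform points is added. The $\xi_n$ are i.i.d.\ copies of $\xi$, and $Y_n$ is independent of the past and of the transmissions in slot $n$. Throughout,
$$a:=\PP(\xi=0)<1 .$$

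Given a success, the transmitted message is uniform among those present. The probability of a success is $f(N_n,p_n)$, where $f(N,p)=Np(1-p)^{N-1}$. With $y=Np$, we have
\begin{equation}\label{f}
f(N,p)\le\min(y,\,ye^{1-y}),\qquad f(N,p)\ge ye^{-y/(1-p)}\quad(p<1).
\end{equation}

A \emph{centralised} protocol has $p_n=p(N_n)$. As in the proof given in \cite{FTG}, we require
$$b:=\inf_{k\ge1}f(k,p(k))>0 .$$
This covers $p_n=\min(1,c/N_n)$ for $0<c<2$ (the class ${\cal A}_1$), and any $c>0$ if the truncation is at a level below $1$.

A \emph{decentralised} protocol has a state $s_n$ and may use independent common i.i.d.\ random variables $U_n$. The probability $p_n$ is a function of $(s_n,U_n)$, and $s_{n+1}$ is a function of $(s_n,U_n)$ and the feedback. The feedback is $\min(B_n,2)$ in the \emph{ternary} case and $J_n$ in the \emph{binary} case. Two classes were considered in \cite{FTG}.

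The ternary class ${\cal A}_2$ has parameters $0<c_1<1<c_2$ and state $p_n\in(0,1]$. The next state is $c_1p_n$ after a collision, $p_n$ after a success, and $\min(1,c_2p_n)$ after an empty slot.

The binary class ${\cal A}_3$ is specified by $c_3>0$, a positive function $h(x)\uparrow\infty$, and a function $\varepsilon(x)\downarrow0$ with values in $(0,1)$. The state is a number $K_n\ge1$. With fair coins $I_n$, one takes $p_n=(1-\varepsilon(K_n))/K_n$ if $I_n=0$ and $p_n=1/K_n$ if $I_n=1$. Then
$$
K_{n+1}=\begin{cases}
K_n+c_3&\text{if }J_n=0,\\
K_n+h(K_n)&\text{if }J_n=1,\ I_n=0,\\
\max(K_n-h(K_n),1)&\text{if }J_n=1,\ I_n=1.
\end{cases}
$$

Let $P$ be the kernel of the Markov chain $(X_n,s_n)$, or of $X_n$ in the centralised case. Let ${\cal F}_n$ be the history up to the start of slot $n$. A protocol is \emph{stable} if there is a probability $\pi$ such that $\|P^n(z,\cdot)-\pi\|\to0$ for every initial state $z$. Here $\|\cdot\|$ is the supremum over events.

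Take a maximal set of points with mutual distances greater than $r/2$, and let $A_1,\ldots,A_M$ be their Voronoi cells, with ties broken by index. Each cell has diameter at most $r$ and contains a cap of radius $r/4$. Hence it has area at least $S_r/16$, and $M\le16/S_r$. \emph{A success empties the cell of the transmitted message.}

\section{Stability}

\subsection{Centralised protocols}

\begin{theorem}\label{T1}
Consider a centralised protocol with $b>0$, and put $q=\bigl(b^2S_r/(128M^4)\bigr)^M$. For every law of $\xi$ the protocol is stable, and
$$\sup_x\|P^n(x,\cdot)-\pi\|\le(1-q)^{\lfloor n/(2M+1)\rfloor}.$$
\end{theorem}

\begin{proof}
By Doeblin's theorem \cite[Theorem 16.2.4]{MT}, it is enough to find a measure of mass at least $q$ that lies below $P^{2M+1}(x,\cdot)$ for all $x$.

If $a\ge1/2$, the argument of \cite{FTG} applies. With probability at least $(b/2)^M\ge q$, the first $M$ slots have no arrivals and each of them is a success unless the system is empty. Then $X_M=\emptyset$.

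Let $a<1/2$. Then $\xi$ has a median $\mu\ge1$. We first bring the backlog down to the order of $\mu$, and then erase the old messages by means of fresh ones.

\emph{Step 1.} Require that in each of the first $M$ slots at most $\mu$ messages arrive and, unless the system is empty, a message from a most populated cell is transmitted successfully. This has probability at least $(b/(2M))^M$. We claim that it forces $N_M\le M^2\mu$.

If the system is empty at some moment, or the successes occur in $M$ different cells, then all initial messages leave and $N_M\le M\mu$. Otherwise some cell is selected for the second time, say in slot $n$. It then holds at most $n\mu$ messages, and it is a most populated cell. Therefore $N_n\le Mn\mu$ and $N_M\le Mn\mu+(M-n)\mu\le M^2\mu$.

\emph{Step 2.} Now start at time $0$ from any $x$ with $|x|\le M^2\mu$. The event
$$E=\{\mu\le\xi_0\le\xi_1\le\dots\le\xi_{M-1}\}$$
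has probability at least $2^{-M}/M!\ge(2M)^{-M}$, by symmetry. On $E$,
$$N_n\le M^2\mu+n\xi_{n-1}\le2M^2\xi_{n-1},\qquad 1\le n\le M.$$
Condition on $Y_0,\ldots,Y_M$ and select messages $z_n\in Y_{n-1}\cap A_n$, $1\le n\le M$. The message $z_n$ is certainly present in slot $n$. So, on $E$, the probability that $z_n$ is successful in slot $n$ for every $n=1,\ldots,M$ is at least $\prod_{n=1}^M b/(2M^2\xi_{n-1})$.

If this happens, all messages of $x$ are removed. The configuration $X_{M+1}$ is then a function $\Psi$ of the batches and the $z_n$ alone, and $\Psi$ does not involve $x$. Different selections give disjoint events, whence
$$
P^{M+1}(x,\cdot)\ \ge\ \EE\Bigl[\ind_E\sum_{z_1,\ldots,z_M}\ind\{\Psi\in\cdot\}\prod_{n=1}^M\frac{b}{2M^2\xi_{n-1}}\Bigr].
$$
The measure on the right does not depend on $x$. Given the batch sizes, the expected number of selections is at least $\prod_n(\xi_{n-1}S_r/16)$. So this measure has mass at least $(2M)^{-M}(bS_r/(32M^2))^M$. Multiplying by the probability from Step 1 gives $q$.
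\end{proof}

\emph{Remark.} The regeneration probability $(ab)^M$ of \cite{FTG} vanishes with $a$. For Poisson input it decays exponentially in the input rate. The independence of $q$ from the input is what we shall use in Section~\ref{S4}.

\subsection{Decentralised protocols}

Write
$$g_1(x)=\log(1+x),\qquad g_2(x)=\log(1+\log(1+x)),\qquad g_3(x)=x/\log(e+x).$$

\begin{theorem}\label{T2}
Fix any $0<c_1<1<c_2$. The corresponding protocol from ${\cal A}_2$ is stable if and only if $\EE g_1(\xi)<\infty$ and $\PP(\xi=1)<1$.
\end{theorem}

\begin{theorem}\label{T3}
If $\EE g_3(\xi)<\infty$, then the protocol from ${\cal A}_3$ with $c_3=1$, $h(x)=x$ and $\varepsilon(x)=1/(x+1)$ is stable. If $\EE g_3(\xi)=\infty$, then no protocol from ${\cal A}_3$ has a stationary distribution.
\end{theorem}

\begin{theorem}\label{T4}
(1) There is a protocol with binary feedback that is stable whenever $\EE g_1(\xi)<\infty$. There is a protocol with ternary feedback that is stable whenever $\EE g_2(\xi)<\infty$. Neither protocol depends on $r$ or on the law of $\xi$.

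(2) Assume that $q_j=\PP(2^{j-1}\le\xi<2^j)$ is non-increasing for large $j$. If any protocol with binary feedback has a stationary distribution, then $\EE g_1(\xi)<\infty$. If any protocol with ternary feedback has one, then $\EE g_2(\xi)<\infty$.
\end{theorem}

\emph{Remark.} Theorem 2 of \cite{FTG} asserts that ${\cal A}_2$ and ${\cal A}_3$ contain stable protocols whenever $\EE g_1(\xi)<\infty$. For ${\cal A}_2$ this fails only when $\xi\equiv1$. For ${\cal A}_3$ it fails, for example, when $\PP(\xi>x)\sim x^{-1/2}$, and Theorem~\ref{T4} supplies a binary protocol for which it is true. The choice $h(x)=x$ is allowed in \cite{FTG}, though not in the narrower class of \cite{FHT}. The negative part of Theorem~\ref{T3} covers both classes.

\subsection{Auxiliary results}

Let $T=\min\{n\ge1:J_{n-1}=1\}$ be the number of slots up to and including the first success. Put
$$\Gamma_n=\xi_0+\dots+\xi_{n-1},\qquad \hN_n=N_0+\Gamma_n,$$
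so that $N_n=\hN_n$ for $n<T$. The letters $C$ and $C_\delta$ denote finite constants that may change from line to line. In the proofs of stability they do not depend on the initial state.

In Lemmas~\ref{L1} and~\ref{L2}, $g$ is one of $g_1,g_2,g_3$, and $\EE g(\xi)<\infty$. Such a function is increasing, unbounded and subadditive, with $g(0)=0$ and $g(x)=o(x)$. For every stopping time $\tau$ and every $\delta>0$,
\begin{equation}\label{wald}
\EE g(\Gamma_\tau)\le\delta\,\EE\tau+C_\delta .
\end{equation}
Indeed, $g(\Gamma_\tau)\le g(L\tau)+\sum_{n<\tau}g(\xi_n)\ind\{\xi_n>L\}$. Choose $L$ so that $\EE g(\xi)\ind\{\xi>L\}\le\delta/2$, apply Wald's identity to the sum, and use $g(Lt)\le\delta t/2+C_\delta$.

\begin{lemma}\label{L1}
A decentralised protocol is stable if there is a function $w(s)\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] For all initial states, $\EE T\le C(1+g(N_0)+w(s_0))$.
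\item[(b)] There is $\rho\in[0,1)$ such that, for all $\delta>0$ and all initial states,
$$\EE w(s_T)\le\rho w(s_0)+g(N_0)+\delta\,\EE T+C_\delta.$$
\item[(c)] There is a probability $\nu$ such that, for each $L$ and all sufficiently large $m$, we have $P^m(z,\cdot)\ge\gamma\nu$ for all $z=(x,s)$ with $|x|\le L$ and $w(s)\le L$. Here $\gamma=\gamma(L,m)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_j$ be the number of messages of $x$ in $A_j$, and put $G(x)=\sum_jg(n_j)$. Then $G(x)\ge g(|x|)$. A success in configuration $x$ occurs in $A_j$ with probability $n_j/|x|$, and then reduces $G$ by at least $g(n_j)$. By Chebyshev's sum inequality, the mean reduction is at least $G(x)/M$. Adding $k$ messages increases $G$ by at most $Mg(k)$. Apply this to the arrivals before slot $T-1$ and to those in slot $T-1$:
$$\EE G(X_T)\le(1-1/M)G(X_0)+2M\,\EE g(\Gamma_T).$$

Let $\Phi(x,s)=1+G(x)+w(s)/(2M)$. By (a), $\EE T\le C\Phi(X_0,s_0)$. By (b) and \eqref{wald},
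$$\EE\Phi(X_T,s_T)\le\max\bigl(\rho,1-\tfrac1{2M}\bigr)\Phi(X_0,s_0)+(2M+1)\delta\,\EE T+C_\delta .$$
Taking $\delta$ small, we get $\EE\Phi(X_T,s_T)\le\rho_1\Phi(X_0,s_0)+C$ with $\rho_1<1$. Hence, for large $L$, the chain observed after successive successes contracts $\Phi$ in mean by a factor $(1+\rho_1)/2$ outside ${\cal D}=\{\Phi\le L\}$. The expected sum of the values of $\Phi$ along this embedded chain, up to its return to ${\cal D}$, is therefore at most $C\Phi(X_0,s_0)$. Since $\EE T\le C\Phi$, a bound of the same form holds for the mean return time of the original chain.

Thus ${\cal D}$ is reached from every state, and the mean return time is bounded on ${\cal D}$. By (c), the kernels $P^m$ and $P^{m+1}$ have a common minorant on ${\cal D}$ for some $m$, so ${\cal D}$ is small and the chain is aperiodic. These properties imply convergence in total variation from every state \cite[Chapter 13]{MT}.
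\end{proof}

To check (c), we use the following event. Fix $k\ge1$ with $\PP(\xi=k)>0$. A \emph{sweep} of length $m\ge M+2$ occurs if
\begin{itemize}
\item the batches $Y_0,\ldots,Y_{m-1}$ have size $k$;
\item each of $Y_0,\ldots,Y_{m-2}$ lies in one prescribed cell, every cell being prescribed at least once;
\item for $1\le n\le m-1$, a member of $Y_{n-1}$ is successful in slot $n$.
\end{itemize}
After a sweep, $X_m=Y_{m-1}$ consists of $k$ independent uniform points. Suppose that $N_0\le L$ and that $p_1,\ldots,p_{m-1}$ stay in a fixed compact subset of $(0,1)$ along the sweep. Then its probability is bounded below by a positive constant.

The next lemma is used to check (a).

\begin{lemma}\label{L2}
Suppose that there are $\kappa>0$ and $C_0\ge1$ such that, for every initial state and every integer $t\ge C_0(1+w(s_0))$,
\begin{equation}\label{dbl}
\PP\bigl(T>8t,\ \hN_t\ge1,\ g(\hN_{8t})\le\kappa t\mid{\cal F}_t\bigr)\le1/16\quad\text{on }\{T>t\}.
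\end{equation}
Then (a) holds.
\end{lemma}

\begin{proof}
Put $t_0=\lceil C_0(1+w(s_0))\rceil$, $t_i=8^it_0$ and $\Sigma_m=\sum_{i=0}^mt_i\PP(T>t_i)$. Let $\tau$ be the first $t_i$ with $t_i\ge T$ or $i=m$. Then $\EE\tau\le t_0+7\Sigma_m$. For $i<m$ we have $\tau\ge t_{i+1}$ on $\{T>t_i\}$, so \eqref{dbl} gives
$$\PP(T>t_{i+1})\le\tfrac1{16}\PP(T>t_i)+a^{t_i}+\PP\bigl(g(\hN_\tau)>\kappa t_i\bigr).$$
Multiply by $t_{i+1}=8t_i$ and sum over $i<m$. Since the sum of those $t_i$ that are below $x$ is at most $8x/7$, we obtain
$$\Sigma_m\le t_0+\tfrac12\Sigma_m+C+\frac{10}{\kappa}\bigl(g(N_0)+\EE g(\Gamma_\tau)\bigr).$$
By \eqref{wald} with a small $\delta$, this yields $\Sigma_m\le C(t_0+g(N_0))$ uniformly in $m$. Finally, $\EE T\le t_0+7\sup_m\Sigma_m$.
\end{proof}

The necessity of the moment conditions rests on a form of Kac's lemma.

\begin{lemma}\label{L3}
Suppose that a decentralised protocol has a stationary distribution. Then there are an integer $n_0\ge0$ and a protocol state $s_0$ such that $\EE T<\infty$ for the system started from $s_0$ with $N_0=n_0+\xi_*$ messages. Here $\xi_*$ is an independent copy of $\xi$.
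\end{lemma}

\begin{proof}
Consider the stationary regime. We have $\PP(J_0=1)>0$, since otherwise $N_n\to\infty$. Decomposing according to the last success in slots $0,\ldots,m$ and using stationarity, we get
$$\sum_{t=0}^m\PP(J_0=1,\ J_1=\dots=J_t=0)\le1\quad\text{for all }m.$$
So, given $J_0=1$, the time to the next success has finite mean. Its law is determined by $(N_1,s_1)$, and $\xi_0$ is independent of $(J_0,N_1-\xi_0,s_1)$. It remains to fix a suitable value of $(N_1-\xi_0,s_1)$.
\end{proof}

\subsection{Proofs of Theorems \ref{T2}--\ref{T4}}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Sufficiency.} Put $\alpha=\log(1/c_1)$, $\beta=\log c_2$ and $\ell_n=\log(1/p_n)$. A collision changes $\ell$ to $\ell+\alpha$, and an empty slot changes it to $(\ell-\beta)^+$. We apply Lemma~\ref{L1} with $g=g_1$ and $w=\ell$.

\emph{Condition (a).} Let
$$u_n=\log\max(\hN_n,1)-\ell_n,\qquad u_n'=\log\max(\hN_n,1)-\ell_{n+1}.$$
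Always $|u_n'|-|u_n|\le\alpha+\beta$. Take $L>\alpha+\beta$ and $n<T$. If $u_n>L$, then $N_np_n>e^L$, and a collision reduces $|u|$ by $\alpha$. If $u_n<-L$, then $N_np_n<e^{-L}$ and $\ell_n>\beta$, and an empty slot reduces $|u|$ by $\beta$. The probabilities of these two outcomes tend to $1$ uniformly as $L\to\infty$. We may thus fix $L$ so that, with $\kappa=\min(\alpha,\beta)/2$,
\begin{equation}\label{drift}
\EE(|u_n'|-|u_n|\mid{\cal F}_n)\le-\kappa+C\ind\{|u_n|\le L\}\quad\text{on }\{T>n\}.
\end{equation}

If $T>n$ and $|u_n|\le L$, then a success occurs within three slots with probability at least some $\gamma_0>0$. For $N_n\ge1$ and $p_n\le c_1$, this follows from \eqref{f}. In the remaining cases $N_n\le e^L/c_1$ and $p_n\ge c_1e^{-L}$. Let the next two batches have size $k$, and suppose that slot $n$ is not a success. If $N_{n+1}=1$, a success follows with probability $p_{n+1}$. If $N_{n+1}\ge2$, a collision follows with probability at least $p_{n+1}^2$. After it, the backlog is bounded and $p_{n+2}\in[c_1^3e^{-L},c_1]$, so \eqref{f} applies. Consequently,
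$$\gamma_0\sum_n\PP(T>n,\ |u_n|\le L)\le\sum_n\PP(n<T\le n+3)\le3 .$$

Let $\tau=\min(T,m)$. The non-negative differences $u_{n+1}-u_n'$, $n<\tau$, add up to at most $g_1(\Gamma_\tau)$. Summing \eqref{drift} over $n<\tau$ therefore gives
$$\kappa\,\EE\tau\le|u_0|+C+\EE g_1(\Gamma_\tau).$$
Use \eqref{wald} with $\delta=\kappa/2$ and let $m\to\infty$. Since $|u_0|\le g_1(N_0)+\ell_0$, we obtain (a).

\emph{Condition (b).} For every $L'>0$,
$$\ell_T=\ell_{T-1}\le g_1(N_0)+g_1(\Gamma_T)+L'+(-u_{T-1}-L')^+ .$$
On $\{T>n\}$, slot $n$ is a success with conditional probability at most $e^{u_n}$. Also $(-u-L')^+e^u\le e^{-L'}$ for all $u$. So the last term has mean at most $e^{-L'}\EE T$. Together with \eqref{wald}, this gives (b) with $\rho=0$.

\emph{Condition (c).} Let $N_0\le L$ and $\ell_0\le L$. First suppose that $a>0$, and let no messages arrive. A single message leaves with probability $p_0$. If $N_0\ge2$, require a collision, which makes $p\le c_1$, and then successes until the system is empty. In a bounded number of further slots $p$ reaches $1$, and it stays there. So (c) holds with $\nu$ concentrated at $(X,p)=(\emptyset,1)$.

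Now let $a=0$. Since $\xi\not\equiv1$, we can take $k\ge2$. Some care is needed, because an empty slot is unlikely when $p$ is just below $1$. Fix $\ell^*\ge0$ and restrict $\ell$ to the set
$$\Lambda(\ell^*)=[0,\infty)\cap\bigl(\{0,\ell^*\}+\alpha{\mathbb Z}+\beta{\mathbb Z}\bigr),$$
which the chain never leaves. Let $\langle\ell\rangle\in(0,\beta]$ be the residue of $\ell$ modulo $\beta$. Then
$$\delta_0:=\inf_{\ell\in\Lambda(\ell^*)}\max\bigl(\langle\ell\rangle,\langle\ell+\alpha\rangle\bigr)>0 .$$
Indeed, if $\alpha\in\beta{\mathbb Z}$, at most two residues occur. Otherwise the maximum is at least the distance from $\alpha$ to $\beta{\mathbb Z}$.

Let all batches have size $k$, so that $N\ge2$ after the first slot. After one collision, if necessary, $\langle\ell\rangle\ge\delta_0$. A bounded number of empty slots then leads to $\ell=0$. In each of them $\ell\ge\delta_0$, so each has probability at least $(1-e^{-\delta_0})^N$, with $N$ bounded. Now perform a sweep, of such length that it ends at time $m$. Its first slot is a collision, and $p=c_1$ from then on. This proves (c), where $\nu$ is the law of $k$ uniform points together with $p=c_1$.

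The chain is thus stable on each $\Lambda(\ell^*)$. All these sets contain $\Lambda(0)$, so the limiting distribution is the same for all of them.

\emph{Necessity.} Let $\xi\equiv1$. The chain never leaves the set $\{N=1,\ p=1\}$. Started from $N=1$, $p=1/2$, it never enters this set, because every empty slot leads to $N\ge2$. Hence the protocol is not stable.

Next, assume that a stationary distribution exists, and take the initial condition of Lemma~\ref{L3}. Suppose that $p_n\ge\underline p_t$ for all $n<\min(t,T)$, where $\underline p_t>0$ is deterministic. If $\xi_*\ge3(\log t)/\underline p_t$, then by \eqref{f} each of these slots is a success with probability at most $3et^{-3}\log t$, for $t\ge2$. So $\PP(T>t)\ge\frac12\PP(\xi\ge3(\log t)/\underline p_t)$ for large $t$, and
\begin{equation}\label{nec}
\sum_t\PP\bigl(\xi\ge3(\log t)/\underline p_t\bigr)<\infty .
\end{equation}
In ${\cal A}_2$ we may take $\underline p_t=p_0c_1^t$. Then \eqref{nec} gives $\EE g_1(\xi)<\infty$.
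\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The derivation of \eqref{nec} applies to any protocol from ${\cal A}_3$, with $\underline p_t=(1-\varepsilon(1))/(K_0+c_3t)$. It gives $\sum_t\PP(\xi\ge Ct\log t)<\infty$. Since $g_3(Ct\log t)\sim Ct$, it follows that $\EE g_3(\xi)<\infty$.

Conversely, consider the protocol named in the theorem. It uses $p=1/(K+1)$ if $I=0$ and $p=1/K$ if $I=1$. A success doubles $K$ in the first case and resets it to $1$ in the second. For $n<T$ we have $K_n=K_0+n$. We apply Lemma~\ref{L1} with $g=g_3$ and $w=K^{2/3}$.

\emph{Condition (a).} We check \eqref{dbl} with $\kappa=1/4$ and a large $C_0$. Note that $K_0\le t^{3/2}$. With probability at least $31/32$, at least $(1-a)t/2$ of the batches in slots $t,\ldots,2t-1$ are non-empty. Also, $g_3(\hN_{8t})\le t/4$ implies $\hN_{8t}\le\frac12t\log t$. Condition on batch sizes with these two properties. For $2t\le n<\min(3t,T)$ we have $1/(5t^{3/2})\le p_n\le1/(2t)$, and hence
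$$\frac{1-a}{10\sqrt t}\le N_np_n\le\frac{\log t}4 .$$
By \eqref{f}, each such slot is a success with probability at least $c/\sqrt t$, where $c>0$ depends only on $a$. All $t$ slots fail with probability at most $e^{-c\sqrt t}\le1/32$. This proves \eqref{dbl}.

\emph{Condition (b).} Let $f_0$ and $f_1$ be the success probabilities in slot $n$ for the two values of $I_n$, and let $\bar f=(f_0+f_1)/2$. For a binomial variable $B$ with parameters $(N,p)$,
$$p\,\partial_pf(N,p)=\PP(B=1)-2\PP(B=2)\ge-2 .$$
Hence $f_0-f_1\le2\log(1+1/K_n)$, and $f_0\le\bar f+1/K_n$. It follows that
\begin{align*}
\EE K_T^{2/3}&\le1+\EE\sum_{n<T}\tfrac12f_0\,(2K_n)^{2/3}\\
&\le1+2^{-1/3}\,\EE K_{T-1}^{2/3}+\EE\sum_{n<T}K_n^{-1/3}
\le1+2^{-1/3}K_0^{2/3}+3\,\EE T^{2/3}.
\end{align*}
This implies (b) with $\rho=2^{-1/3}$.

\emph{Condition (c).} Perform a sweep with $I_1=\dots=I_{m-2}=0$ and $I_{m-1}=1$. Then $K_{m-1}\ge2$, so $p_1,\ldots,p_{m-1}$ are at most $1/2$. They are also bounded away from $0$, and $K_m=1$.
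\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}(1)]
To \emph{use level $j$} means to take $p=2^{-j}$. A \emph{run of length $m$} occupies $m$ slots, unless a success interrupts it. With binary feedback, it uses the levels $1,2,\ldots,m$ in turn. With ternary feedback, it bisects the range $\{1,\ldots,2^m-1\}$: it uses the middle level of the current range, and retains the higher levels after a collision and the lower ones after an empty slot. Put
$$\theta=\frac1{4e}\prod_{d\ge1}(1-4^{-d})\bigl(1-e^{-2^{d-2}}\bigr)>0,$$
and fix an integer $H$ with $(1-\theta/2)^H\le1/16$.

The \emph{age} is the number of slots since the last success, and every success resets it to $0$. At ages below $2H$ the protocol uses level $1$. For $i\ge0$, the ages in $[2H2^i,2H2^{i+1})$ form a \emph{round}, which consists of $2H$ runs of length $2^i$. The state is the age together with, in the ternary case, the current range.

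We apply Lemma~\ref{L1} with $w$ equal to the age. We take $g=g_1$ in the binary case and $g=g_2$ in the ternary case. Condition (b) is clear, since $w(s_T)=0$. Condition (c) follows from a sweep, since $p\le1/2$ always and only finitely many states have bounded age. It remains to verify \eqref{dbl}.

Condition on all batch sizes. Suppose that a run starts with $n\ge1$ messages, that at most $n$ messages arrive during it, and that $j^*=\lceil\log_2(2n)\rceil$ belongs to its set of levels. We claim that it produces a success with probability at least $\theta$.

At level $j^*$ we have $1/4<Np\le1$, so $f(N,p)\ge1/(4e)$. The binary run reaches $j^*$ unless it succeeds earlier. In the ternary run there is a unique path to $j^*$, and it visits distinct levels. Without a success, the run can leave this path in only two ways. One is a collision at a level $j^*+d$, $d\ge1$, which has probability at most $(Np)^2\le4^{-d}$. The other is an empty slot at a level $j^*-d$, which has probability at most $e^{-Np}\le e^{-2^{d-2}}$. The claim follows.

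Take $C_0=4H$ and $\kappa=1/(4H)$. If no success occurs, the ages in slots $t,\ldots,8t-1$ cover $[2t,8t)$. They therefore cover a whole round, whose runs have length $m\ge t/H$. If $1\le n\le\hN_{8t}$ and $g(\hN_{8t})\le\kappa t$, then $2+2g(n)\le m$. Moreover,
$$j^*\le2+2g_1(n),\qquad \log_2(j^*+1)\le2+2g_2(n).$$
So in both cases $j^*$ belongs to the set of levels.

Split this round into $H$ consecutive pairs of runs. Call a pair \emph{good} if no more messages arrive during its second run than during its first. By symmetry, each pair is good with probability at least $1/2$, independently of the other pairs and of ${\cal F}_t$. On $\{\hN_t\ge1,\ g(\hN_{8t})\le\kappa t\}$, the claim applies to the second run of every good pair. The probability in \eqref{dbl} is thus at most
$$\EE(1-\theta)^{\#\{\text{good pairs}\}}\le(1-\theta/2)^H\le1/16 .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}(2)]
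Take the initial condition of Lemma~\ref{L3}, and put $Q(j)=\PP(\xi\ge2^j)=\sum_{i>j}q_i$. Choose $j_0\ge1$ so that $2^{j_0}\ge n_0$ and $q_j$ is non-increasing for $j\ge j_0$. For $t\ge1$, let
$$j_t=\min\{j\ge j_0:\ Q(j)\le1/(2t)\}.$$
With probability at least $1/2$, all of $\xi_0,\ldots,\xi_{t-1}$ are below $2^{j_t}$, and then $n_0+\Gamma_t\le2^{j_t+t}$. Fix such batch sizes, and fix $U_0,\ldots,U_{t-1}$.

Up to the first success, $p_n$ is now determined by the earlier feedback. So at most $d_t$ pairs $(n,p_n)$ with $n<\min(t,T)$ are possible, where $d_t=t$ for binary feedback and $d_t=2^t$ for ternary feedback. Let $2^{j-1}\le\xi_*<2^j$ with $j>j_t+t$. Then $2^{j-1}\le\hN_n\le2^{j+1}$ for $n\le t$. By \eqref{f}, the conditional probability of $\{T\le t\}$ is at most
$$v_j=\min\Bigl(1,\ \sum_{(n,p)}2^{j+1}p\,e^{1-2^{j-1}p}\Bigr),$$
the sum being over the possible pairs. For each $p$, the sum of the summands over $j$ is bounded by an absolute integer constant $C_*$. Hence $\sum_jv_j\le C_*d_t$. Since $0\le v_j\le1$ and the $q_j$ are non-increasing,
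$$\sum_{j>j_t+t}q_j(1-v_j)\ge Q(j_t+t+C_*d_t).$$
With $\Delta_t=(C_*+1)d_t$, we conclude that $\PP(T>t)\ge\frac12Q(j_t+\Delta_t)$.

The sequence $Q(j_t+\Delta_t)$ is therefore summable. It is also non-increasing, so it is $o(1/t)$. By the definition of $j_{2t}$, this gives $j_{2t}\le j_t+\Delta_t$ for large $t$. As $\Delta_{2t}\ge2\Delta_t$, iteration along the powers of two yields $j_t\le C+\Delta_{2t}$ for all $t$. Consequently,
$$\sum_tQ(C+2\Delta_{2t})<\infty .$$
For $d_t=t$ this implies $\EE g_1(\xi)<\infty$, and for $d_t=2^t$ it implies $\EE g_2(\xi)<\infty$.
\end{proof}

\section{Mean Delay}\label{S4}

Return to the centralised model, with $\lambda=\EE\xi<\infty$. The delay $D_{r,\lambda}$ of a typical message in the stationary regime is the number of slots at whose start it is present. By Little's law, $\EE D_{r,\lambda}=\EE N/\lambda$, where $N$ is the stationary backlog.

The heavy-load limit is expressed through a Markov chain of functions $\varphi_n$ on the sphere, with $\varphi_1\equiv1$. With probability $1-e^{-1}$, put $\varphi_{n+1}=\varphi_n+1$. Otherwise, draw a point $z$ with density proportional to $\varphi_n$, and put
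$$\varphi_{n+1}(x)=\varphi_n(x)\ind\{|x-z|>r\}+1 .$$

\begin{theorem}\label{T5}
(1) For a centralised protocol with $b>0$ and any input with finite mean, $\EE D_{r,\lambda}\le4/(bS_r)$.

(2) Let $p_n=1/N_n$ and let $\xi$ be Poisson. Then the limits
$$\lim_{\lambda\to\infty}\EE D_{r,\lambda}\qquad\text{and}\qquad Z_r:=\lim_{n\to\infty}\EE\int\varphi_n(x)\,dx$$
exist and are equal. Moreover, $e/(2S_r)\le Z_r\le4e/S_r$.
\end{theorem}

\begin{proof}
(1) Join two messages if their distance is at most $r$. Caps of radius $r/2$ around pairwise non-adjacent messages are disjoint, so an independent set has at most $4/S_r$ elements. By Tur\'an's theorem, a graph with $N$ vertices and mean degree $\bar d$ has an independent set of size at least $N/(\bar d+1)$. Hence the number $V_n$ of messages removed in slot $n$ satisfies
$$\EE(V_n\mid X_n)\ge\chi N_n,\qquad \chi=bS_r/4 .$$
Start from $X_0=\emptyset$. Then $\EE N_{n+1}\le(1-\chi)\EE N_n+\lambda$, so $\EE N_n\le\lambda/\chi$ for all $n$. Theorem~\ref{T1} and Fatou's lemma give $\EE N\le\lambda/\chi$.

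(2) Here $b=e^{-1}$. Let $\lambda\ge1$ and $X_0=\emptyset$. Since $(N_n-V_n)^2\le N_n(N_n-V_n)$, Minkowski's inequality gives
$$\|N_{n+1}\|_2\le\sqrt{1-\chi}\,\|N_n\|_2+\sqrt2\,\lambda .$$
Thus $\|N_n\|_2\le3\lambda/\chi$ for all $n$, and the same bound holds for $N$. Couple $N_n$ and $N$ maximally. By Theorem~\ref{T1} and the Cauchy--Schwarz inequality,
\begin{equation}\label{unif}
\bigl|\EE N_n/\lambda-\EE D_{r,\lambda}\bigr|\le\frac6\chi\,(1-q)^{\frac12\lfloor n/(2M+1)\rfloor}.
\end{equation}
The right-hand side does not depend on $\lambda$.

Next, regard $X_n/\lambda$ as a finite measure, with the topology of weak convergence. We show that for each fixed $n\ge1$ it converges in distribution to $\varphi_n(x)\,dx$ as $\lambda\to\infty$. By the law of large numbers, $Y_n/\lambda$ converges in probability to the area measure, which settles the case $n=1$.

For the induction step, take any sequence $\lambda\to\infty$ and use Skorokhod's representation to make the convergence at time $n$ almost sure. Then $N_n\to\infty$, so the success probability tends to $e^{-1}$. The law of a uniformly chosen message converges weakly to the law with density proportional to $\varphi_n$, and we may couple the chosen points so that they converge. The boundary of the limiting cap has zero area. Hence the measures left after the removal converge as well. Adding the independent batch $Y_n/\lambda$ completes the step.

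By the bound on second moments, $\EE N_n/\lambda\to\EE\int\varphi_n$ for each $n$. The uniformity in \eqref{unif} allows us to interchange the limits in $n$ and $\lambda$. So both limits in the theorem exist and coincide.

The upper bound on $Z_r$ follows from (1). For the lower bound, let $0\le l<n$. Then $\varphi_n(x)>l$ unless $x$ belongs to a cap removed in the last $l$ steps. The number $\zeta_l$ of these caps is binomial with parameters $(l,e^{-1})$, and $\sum_{l\ge0}\PP(\zeta_l=i)=e$ for every $i\ge0$. Therefore
$$Z_r\ge\sum_{l\ge0}\EE(1-S_r\zeta_l)^+=e\sum_{i\ge0}(1-iS_r)^+\ge\frac e{2S_r}.\qedhere$$
\end{proof}

\emph{Remark.} Theorem~\ref{T5} proves the existence of the limit conjectured in \cite{FTG}, and \eqref{unif} shows that $\EE\int\varphi_n$ approaches it geometrically fast. The conjecture also says that $\EE D_{r,\lambda}\le Z_r$ for large $\lambda$, and \cite{FTG} states the bound $Z_r<e/S_r$ without proof. Neither of these two inequalities is proved or used here.

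\section{Conclusions}

With multiple departure, the admissible input is limited by how fast a protocol can find the order of magnitude of the backlog. A centralised protocol with $b>0$ admits every input, with a common rate of convergence. The exact moment conditions are $\EE\,\xi/\log(e+\xi)<\infty$ for the existence of a stable protocol in ${\cal A}_3$ and, apart from the case $\xi\equiv1$, $\EE\log(1+\xi)<\infty$ for each protocol in ${\cal A}_2$. For general protocols, a logarithmic moment suffices with binary feedback and an iterated logarithmic moment with ternary feedback. Both are necessary when the dyadic probabilities of the input are eventually non-increasing.

It remains open to characterise the inputs that general protocols can stabilise without this monotonicity, and to decide whether the mean delay approaches $Z_r$ from below.

\end{document}
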